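# Inverse theorems for classification with a fixed Gaussian kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which distributions a support vector machine (SVM) classifies at a polynomial rate when its Gaussian kernel has fixed width and its regularization parameter is $1/m$, where $m$ is the sample size. The first result is a converse to the comparison inequality. For inputs with Gaussian tails, under mild conditions on the noise and the decision boundary, the excess misclassification error decays polynomially if and only if the regression function extends to an entire function of growth $e^{O(|z|^2)}$. On two normal classes, the excess error with the hinge, quadratic or truncated quadratic loss is $m^{-o(1)}$. The second result concerns separated classes with label noise on the cube. There the rate $m^{-1+o(1)}$ is guaranteed only if the width is $o(1/\sqrt{\log m})$.

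## 1 Introduction

Learning rates for SVM are usually proved by bounding an excess convex risk and then applying a comparison inequality (Zhang, 2004; Bartlett et al., 2006). The second step can lose a great deal, because a classifier only needs the correct sign. Under low noise, the misclassification error may even converge exponentially while the convex risk converges slowly (Koltchinskii and Beznosova, 2005; Audibert and Tsybakov, 2007).

Lin, Zeng and Chang (2017), cited below as LZC, study the Gaussian SVM with $\lambda=1/m$ and tune only the width $\sigma$. Their Corollary 3 removes this tuning too. It asserts the rate $m^{-1+\nu}$ for $\sigma=1$ whenever the regression function is infinitely smooth and the Tsybakov exponent is infinite. This machine is of independent interest, since it results from leaving both the width and the cost constant at default values. However, the corollary is obtained by sending the smoothness to infinity in bounds whose constants depend on it. This raises a question: *what does the untuned machine actually need in order to classify at a polynomial rate?*

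Slow approximation by a fixed Gaussian kernel does not settle the question. For two symmetric normal classes on the line, the population solution is odd, so it vanishes exactly at the Bayes boundary. Under a hard margin, a small uniform error changes no sign.

Our main purpose is to show that, for Gaussian tails, polynomial rates are nevertheless no easier for classification than for regression. If the regression function is not entire, the SVM improves its fit near the origin at the price of large oscillations in the tails. These produce wrong signs on a set whose probability is not polynomially small. We also treat the cube, where we disprove Corollary 3 of LZC and determine which widths restore its conclusion for separated classes with label noise.

Section 2 fixes notation, Section 3 states the results, and Section 4 compares them with earlier work. Section 5 proves an inverse oracle inequality, and Section 6 completes the proofs.

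## 2 Classification with a Fixed Gaussian Kernel

Let $D=\{(x_i,y_i)\}_{i=1}^m$ be an independent sample from a distribution $\rho$ on $X\times\{-1,1\}$, where $X\subset\mathbb R^d$. Write $\rho_X$ for the marginal, $\eta(x)=\mathbf P[y=1|x]$, and $f_c=\operatorname{sign}(2\eta-1)$ for the Bayes rule, with $\operatorname{sign}0=1$. The misclassification error is denoted by $\mathcal R$.

As in LZC, a *classifying loss* is a convex $\phi:\mathbb R\to\mathbb R_+$ with $\phi'(0)<0$ whose smallest zero is $1$.

**Definition 1.** A classifying loss is *admissible* in either of two cases:

- It is the hinge loss $(1-s)_+$. We then set $p=1$.
- Its derivative is Lipschitz and $\phi(s)+\phi(-s)$ is strongly convex. We then set $p=2$.

The second case contains the twice smooth classifying losses of LZC, the quadratic loss $(1-s)^2$ and the truncated quadratic loss $(1-s)_+^2$.

Let $\mathcal E(f)=\int\phi(yf(x))\,d\rho$, with empirical version $\mathcal E_D$. The regression function $f_\rho^\phi$ minimizes $\mathcal E$; for the hinge loss we take $f_\rho^\phi=f_c$. Clipping to $[-1,1]$, denoted by $\pi$, does not increase $\phi$, so $|f^\phi_\rho|\le1$.

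Let $G_\sigma(x)=e^{-|x|^2/\sigma^2}$, and let $(\mathcal H_\sigma,\|\cdot\|)$ be the reproducing kernel Hilbert space of $G_\sigma(x-x')$. We study
$$
f_D=\arg\min_{f\in\mathcal H_\sigma}\Big\{\mathcal E_D(f)+\frac1m\|f\|^2\Big\},\qquad 
\Delta_m=\mathcal R(\operatorname{sign}f_D)-\mathcal R(f_c).
$$
The regularization error is
$$
\mathcal D(\lambda)=\min_{f\in\mathcal H_\sigma}\{\mathcal E(f)-\mathcal E(f_\rho^\phi)+\lambda\|f\|^2\},
$$
and $f_\lambda$ denotes its minimizer.

## 3 Main Results

The first assumption says that both classes have Gaussian tails.

**Assumption 1.** $X=\mathbb R^d$ and $\rho(dx\times\{\pm1\})=a_\pm(x)\gamma(x)\,dx$. Here $\gamma(x)=\exp(-x^\top\Sigma^{-1}x/2)$ with $\Sigma$ positive definite, and $\log a_\pm$ are Lipschitz.

The second says that the classification problem itself is simple.

**Assumption 2.** The Tsybakov condition $\rho_X\{|2\eta-1|\le s\}\le Cs^q$, $s>0$, holds for some $q>0$. Moreover, $f_c=\operatorname{sign}\ell$ almost everywhere for a nonzero finite sum $\ell(x)=\sum_jP_j(x)e^{\mu_j\cdot x}$, with real polynomials $P_j$ and $\mu_j\in\mathbb R^d$.

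Thus the boundary may be a hyperplane or an algebraic hypersurface. It may also be empty, with a hard margin $|2\eta-1|\ge c$.

**Theorem 1.** *Let $\phi$ be admissible and $\sigma>0$ be fixed. Under Assumptions 1 and 2, the following are equivalent.*

1. *$\mathbf E\Delta_m=O(m^{-\nu})$ for some $\nu>0$.*
2. *$\liminf_m\mathbf P\{\Delta_m\le m^{-\nu}\}>0$ for some $\nu>0$.*
3. *$\mathcal D(\lambda)=O(\lambda^\alpha)$ as $\lambda\to0$, for some $\alpha>0$.*
4. *$f_\rho^\phi$ agrees almost everywhere with an entire function on $\mathbb C^d$ that is bounded by $Ce^{C|z|^2}$.*

So even real analyticity together with a hard margin does not give a polynomial rate. For normal mixtures, only trivial problems have one.

**Corollary 1.** *Suppose that both classes are finite mixtures of normal distributions, all with the same covariance matrix. With the hinge loss, $\mathbf E\Delta_m$ decays polynomially if and only if $f_c$ is almost everywhere constant. With the quadratic or truncated quadratic loss, it does so if and only if $\eta$ is constant.*

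For example, mix $N(-1,1)$ and $N(1,1)$ equally, and label the two components positive with probabilities $0.6$ and $0.9$. Then $2\eta(x)-1=0.5+0.3\tanh x\ge0.2$. The Bayes rule always predicts $1$, yet the quadratic SVM has no polynomial rate.

The failures above are asserted along a subsequence of sample sizes. In the most classical model they occur at all large sample sizes.

**Theorem 2.** *Let the classes be $N(\mu_+,\Sigma)$ and $N(\mu_-,\Sigma)$, with $\mu_+\ne\mu_-$ and any positive prior probabilities. For the hinge, quadratic or truncated quadratic loss, every fixed $\sigma>0$ and every $\nu>0$,*
$$
\lim_{m\to\infty}\mathbf P\{\Delta_m\le m^{-\nu}\}=0 .
$$

We now return to the domain $X=[0,1]^d$ of LZC. For $0<\varepsilon<1/2$, let $\mathcal P_\varepsilon$ consist of the distributions carried by two disjoint closed sets $X_\pm$, with $\eta=1-\varepsilon$ on $X_+$ and $\eta=\varepsilon$ on $X_-$. They have a hard margin. Also $f_\rho^\phi=\pm\tau$ on $X_\pm$ for some $\tau\in(0,1]$, so $f_\rho^\phi$ has a $C^\infty$ version.

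**Theorem 3.** *Let $\phi$ be admissible. Use bounded widths $\sigma_m\ge m^{-o(1)}$, and put $\Lambda_m=\sigma_m^2\log m$.*

*(a) Every $\rho\in\mathcal P_\varepsilon$ satisfies $\mathbf E\Delta_m\le m^{-1+o(1)}$ if and only if $\Lambda_m\to0$.*

*(b) Suppose $\Lambda_m\to\infty$. Every $\rho\in\mathcal P_\varepsilon$ satisfies $\mathbf E\Delta_m\le m^{-c/\log\Lambda_m}$ for some $c>0$ and all large $m$. There is one $\rho\in\mathcal P_\varepsilon$ for which, for infinitely many $m$,*
$$
\mathbf P\{\Delta_m\ge m^{-C/\log\Lambda_m}\}\ge1-1/m .
$$

For $\sigma=1$ the lower bound is $m^{-C/\log\log m}$. Hence Corollary 3 of LZC fails for every loss it covers, when $r=\infty$ means infinite differentiability, as in their introduction.

## 4 Related Work and Discussion

Polynomial rates for Gaussian SVMs are commonly obtained with shrinking widths (Steinwart and Scovel, 2007; LZC; Hamm and Steinwart, 2021). The sufficiency in Theorem 3(a) follows the method of these papers. A fixed width can also be optimal for regression if $\lambda$ is exponentially small (Lin and Reimherr, 2025). Cabannes and Vigogna (2023) obtain exponential classification rates for the hinge loss under a minimal mass condition and a source condition. Gaussian tails violate the former.

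On the negative side, Smale and Zhou (2003) showed that a fixed Gaussian kernel approximates nonsmooth functions slowly. The equivalence of statements 3 and 4 in Theorem 1 is of this classical type, and $3\Rightarrow1$ is the usual analysis. The new implication is $2\Rightarrow3$.

Long and Servedio (2010) and Ben-David et al. (2012) showed that convex losses can misclassify under noise in linear models. The closest lower bound for kernels that we know is due to Daniely, Linial and Shalev-Shwartz (2014). It covers arbitrary kernels, but its hard distribution is high-dimensional and is constructed for a given margin and learner. Their use of a light Chebyshev-distributed mass to constrain a polynomial is a precursor of our construction for Theorem 3.

| Work | Quantity bounded below | Distribution |
|---|---|---|
| Smale and Zhou | approximation error | fixed, with a nonsmooth target |
| Long and Servedio; Ben-David et al. | misclassification, linear models | constructed |
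| Daniely et al. | misclassification, kernel models | constructed for the learner's budget |
| Theorems 1 and 2 | misclassification, Gaussian kernel | fixed; characterized under Assumptions 1 and 2 |

The idea behind Theorem 1 goes back to Ostrowski's overconvergence theorem and to Blatt and Saff (1986): near-best approximants of a nonanalytic function cannot stay bounded on a larger set. Here we must first deduce boundedness from signs, for the random minimizer of a possibly nonsmooth loss.

The choice of loss matters. The logistic loss is not a classifying loss, and on two normal classes its regression function is affine. The proofs of $4\Rightarrow3\Rightarrow1$ then apply with clipping at $\pm\log m$, which costs at most $1/m$. So the logistic machine has a polynomial rate in the setting of Theorem 2.

All our results are asymptotic in fixed dimension and, as in LZC, concern SVM without offset. We do not determine the exact subpolynomial order in Theorem 2.

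## 5 An Inverse Oracle Inequality for SVM with Convex Loss

In this section $\sigma$ is fixed, $\phi$ is admissible, and Assumptions 1 and 2 hold. We show that good classification at one sample size forces $\mathcal D$ to be almost constant on a long interval.

**Theorem 4.** *For all $\nu,\delta>0$ there are $t,c\in(0,1)$ such that every large $m$ with $\mathbf P\{\Delta_m\le m^{-\nu}\}\ge\delta$ satisfies*
$$
\mathcal D(m^{-1+t/2})\le\mathcal D(m^{-1+t/4})+m^{-c}. \tag{1}
$$

Throughout, $n=\log m$, so that $e^{C\sqrt n}=m^{o(1)}$. The positive constants $c,C$ are independent of $m$ and may change from line to line. Integrals without a stated measure are Lebesgue integrals.

Put $a_{\min}=\min(a_+,a_-)$, $a_{\max}=\max(a_+,a_-)$ and
$$
\Phi_x(s)=a_+(x)\phi(s)+a_-(x)\phi(-s),\qquad\text{so that}\quad \mathcal E(f)=\int\Phi_x(f(x))\gamma(x).
$$
Note that $|\log a_\pm(x)|\le C(1+|x|)$. Fix a ball $B_m=B(0,C\sqrt n)$ outside which $\rho_X$ and $\gamma^{1/2}dx$ both have mass at most $m^{-5}$.

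### 5.1 Analytic tools

By Steinwart, Hush and Scovel (2006), $\mathcal H_\sigma$ consists of the functions
$$
f(x)=G_\sigma(x)\sum_{k\in\mathbb N_0^d}c_kx^k,\qquad \|f\|^2=\sum_k|c_k|^2k!\,(\sigma^2/2)^{|k|}<\infty. \tag{2}
$$
We use the same norm for complex coefficients. Let $f^{[N]}$ retain the terms with $|k|\le N$. The Cauchy–Schwarz inequality gives
$$
|f(x+iy)|\le\|f\|e^{2|y|^2/\sigma^2},\qquad |f(z)-f^{[N]}(z)|\le\|f\|2^{-N/2}e^{3|z|^2/\sigma^2}. \tag{3}
$$
Consequently, on $B(0,r)$ the set $\{\|f\|\le m\}$ has a uniform $m^{-5}$-net whose cardinality has logarithm at most
$$
C(r^2/\sigma^2+n)^d\,n. \tag{4}
$$
If $f=f^{[N]}$ with $N\ge1$, then (2) gives $\|x_jf\|+\|\partial_jf\|\le C\sqrt N\|f\|$. Summing the exponential series yields
$$
\|e^{\zeta\cdot x}f\|\le Ce^{C|\zeta|\sqrt N+C|\zeta|^2}\|f\|,\qquad\zeta\in\mathbb C^d. \tag{5}
$$

**Lemma 1.** *Let $\|f\|\le m$, and let $F$ be the product of $f$ and any translate of a fixed Gaussian with maximum $1$. Put $M=\max(1,\|F\|_\infty)$. Then $|F(x+iy)|\le Me^{C\sqrt n|y|}$ for $|y|\le\sqrt n$, and $|\partial^kF|\le C_kn^{|k|/2}M$ on $\mathbb R^d$.*

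**Proof.** By (3), $|F|\le m^C$ when $|y|=\sqrt n$. Apply the three lines theorem in each direction, and then Cauchy's estimate with radius of order $n^{-1/2}$. $\Box$

**Lemma 2.** *Let $F$ be entire, $x\in\mathbb R^d$, $F(x)\ne0$ and $N\ge1$. If $|F|\le e^N|F(x)|$ on the complex ball of radius $6r$ about $x$, then*
$$
\operatorname{vol}\{x'\in B(x,r):|F(x')|\le s|F(x)|\}\le Cr^ds^{1/N}.
$$

This is Cartan's minimum modulus estimate (Levin, 1996, Lecture 11), applied on each line through $x$ and integrated in polar coordinates.

The translates of $\ell$ span a finite-dimensional space $V$. Fix a norm on $V$, and let $L(x)$ be the norm of $\ell(x+\cdot)$. Then, for $0<r\le1$,
$$
|\log L(x)|\le C(1+|x|),\qquad |\ell(x+z)|\le CL(x)e^{C|z|},\qquad \int_{B(x,r)}|\ell|\ge cr^CL(x). \tag{6}
$$
The first two bounds hold because translations act on $V$ by matrix exponentials. For the third, the Taylor polynomial of some order $J$ determines an element of $V$. Hence $\int_{B(0,r)}|v|\ge cr^{J+d}-Cr^{J+d+1}$ for all $v\in V$ of norm one. This proves the bound for small $r$, which suffices.

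Finally, rotate coordinates so that $\Sigma$ is diagonal, and let $w$ be a positive power of $\gamma$. Mehler's formula gives numbers $s_j,\beta_j,c_w>0$ such that
$$
\|f\|^2=c_w\sum_ke^{2\beta\cdot k}\langle fw,h_k\rangle_{L^2}^2 . \tag{7}
$$
Here $h_k$ is the orthonormal Hermite basis in the variables $s_jx_j$, and the functions $h_k/w$ form an orthogonal basis of $\mathcal H_\sigma$ (Rasmussen and Williams, 2006, Section 4.3.1). The $h_k$ are uniformly bounded.

**Lemma 3.** *Let $u$ be measurable and polynomially bounded. The coefficients $\langle uw,h_k\rangle$ decay exponentially in $|k|$ if and only if $u$ agrees almost everywhere with an entire function bounded by $Ce^{C|z|^2}$.*

Both conditions say that $uw$ belongs to the Gelfand–Shilov space $S^{1/2}_{1/2}$. This space consists of the entire functions that are $O(e^{C|z|^2})$ on $\mathbb C^d$ and $O(e^{-c|x|^2})$ on $\mathbb R^d$ (Gelfand and Shilov, 1968, Chapter IV). It is also characterized by exponential decay of Hermite coefficients (Langenbruch, 2006).

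### 5.2 Sample estimates

**Proposition 1.** *For every $\delta>0$ there is $C$ such that, for large $m$, the following hold for $f=f_D$ with probability at least $1-\delta$:*
$$
\|f\|\le C\sqrt m,\qquad\mathcal E(f)\le C, \tag{8}
$$
$$
\mathcal E(f+h)\ge\mathcal E(f)-m^{-2/5}\quad\text{for all }\|h\|\le1, \tag{9}
$$
$$
\int\min\{\phi(yf(x)),m^{1/20}\}\,d\rho\le\mathcal E_D(f)+m^{-2/5}. \tag{10}
$$
*The bound (10) alone fails with probability $O(1/m)$.*

**Proof.** Comparison with $0$ gives the norm bound. For the risk we use a leave-one-out argument, as in Zhang (2003). Add an independent observation $(x,y)$, and let $f'$ be the SVM for the enlarged sample. Both machines minimize $\sum_i\phi(y_if(x_i))+\|f\|^2$ over their samples. Strong convexity therefore gives $\|f'-f_D\|\le|\xi|/2$ for some $\xi\in\partial\phi(yf'(x))$.

We have $|\xi|\le1$ for $p=1$ and $\xi^2\le C\phi(yf'(x))$ for $p=2$. Thus $\phi(yf_D(x))\le C(1+\phi(yf'(x)))$. By exchangeability, $\mathbf E\phi(yf'(x))\le\phi(0)$. Markov's inequality proves (8).

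For fixed $f$ satisfying (8) and $\|h\|\le1$, the variable $\phi(y(f+h))-\phi(yf)$ is bounded in modulus by $C(1+\sqrt{\phi(yf)})$. It has supremum $O(\sqrt m)$ and second moment $O(1)$. By Bernstein's inequality, its empirical mean deviates by more than $m^{-2/5}/3$ with probability at most $2e^{-cm^{1/10}}$.

With probability $1-O(m^{-4})$ the sample lies in $B_m$. A union bound over nets of size (4) then bounds the deviation by $m^{-2/5}/2$ uniformly in $f,h$. Since $\mathcal E_D(f_D+h)-\mathcal E_D(f_D)\ge-(2\|f_D\|+1)/m$, we obtain (9). Hoeffding's inequality and the same nets give (10). $\Box$

For the rest of this section take $w=\gamma^{1/p}$. Since $\Phi_x(s)\ge ca_{\min}|s|^p$, (8) gives $\int|fw|^p\le m^{o(1)}$, on splitting the integral at the boundary of $B_m$. If $\|fw\|_\infty\ge1$, Lemma 1 shows that $|fw|$ exceeds half its maximum on a ball of radius $c/\sqrt n$. Hence (8) implies
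$$
\|fw\|_\infty+\|fw\|_{L^2}\le m^{o(1)}. \tag{11}
$$

### 5.3 Correct signs force small values

In the next two propositions, $f$ depends on $m$, which tends to infinity along any subsequence.

**Proposition 2.** *For every $\nu>0$ there is $R>0$ with the following property. Suppose that $f$ satisfies (8) and (9), and that $W=\{f_cf<0\}$ has $\rho_X(W)\le m^{-\nu}$. Then $|f|\le m^{o(1)}$ uniformly on $B(0,R\sqrt n)$.*

**Proof.** Constants in this proof do not depend on $R\le1$.

*Step 1: a first-order condition.* Let $h$ minimize $\mathcal E(f+h)+m^{-2/5}\|h\|^2$. Convexity and (9) give $\|h\|\le1$, so $|h|\le1$ everywhere. The functional $\mathcal E$ is convex and continuous on $L^2(\rho_X)$, and its subgradients are measurable selections of pointwise subgradients (Rockafellar, 1971). So there is $\psi(x)\in\partial\Phi_x(f(x)+h(x))$ with
$$
\Big|\int\psi u\gamma\Big|\le2m^{-2/5}\|u\|\qquad\text{for all }u\in\mathcal H_\sigma. \tag{12}
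$$

*Step 2: localization.* Suppose that, along a subsequence, $|f(x_0)|\ge m^\epsilon$ for a fixed $\epsilon>0$ and points with $|x_0|\le R\sqrt n$. Put $\kappa=G_\sigma\gamma$ and $F(x)=f(x)\kappa(x-x_0)$. For any $\bar x$,
$$
\kappa(x-\bar x)/\gamma(x)=\kappa(\bar x)G_\sigma(x)e^{\zeta\cdot x},\qquad|\zeta|\le C|\bar x|. \tag{13}
$$
With (11), this gives $|F(x)|\le m^{CR^2+o(1)}e^{-c|x|^2}$. Therefore $|F|$ attains its maximum $M\ge m^\epsilon$ at a point $x^*$ with $|x^*|\le CR\sqrt n$.

Let $\bar x\in\{x_0,x^*\}$, and let $b$ be the Fourier transform of a symmetric probability measure on $B(0,n^{1/4})$. By (5) and (13), the function $u=\ell\,(b\kappa)(\cdot-\bar x)/\gamma$ has norm at most $m^{CR^2+o(1)}$. For small $R$, (12) yields
$$
\Big|\int f_c\psi\,|\ell|\,(b\kappa)(\cdot-\bar x)\Big|\le m^{-1/3}. \tag{14}
$$
For a small $c_0>0$, the density of $\rho_X$ is at least $m^{-\nu/2}$ on $B(0,c_0\sqrt{\nu n})$. Hence
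$$
\operatorname{vol}\big(W\cap B(0,c_0\sqrt{\nu n})\big)\le m^{-\nu/2}. \tag{15}
$$
We take $R$ small enough that this ball contains $B(x^*,1)$.

*Step 3: the case $p=2$.* The function $\Phi_x$ is $ca_{\min}$-strongly convex, its derivative is $Ca_{\max}$-Lipschitz, and its minimizer lies in $[-1,1]$. Considering the cases $f_cf>2$, $0\le f_cf\le2$ and $f_cf<0$ gives
$$
f_c\psi\ge ca_{\min}|f|-Ca_{\max}(1+|f|\mathbf 1_W).
$$
Use (14) with $b=1$ and $\bar x=x_0$:
$$
c\int a_{\min}|\ell F|\le m^{o(1)}+C\int_Wa_{\max}|\ell F|.
$$
Splitting at the ball in (15) bounds the last integral by $m^{CR^2-c\nu+o(1)}$, which is at most $1$ for small $R$. By Lemma 1, $|F|\ge M/2$ on $B(x^*,c/\sqrt n)$. By (6), the left side is then at least $Mm^{-o(1)}$. This contradicts $M\ge m^\epsilon$.

*Step 4: the hinge loss.* Put $v=a_{\min}-f_c\psi$. Then $0\le v\le2a_{\max}$, and $v=0$ wherever $f_cf>2$. Let $A=a_{\min}(x^*)L(x^*)\ge e^{-C\sqrt n}$. Apply (14) with $\bar x=x^*$ and $b=1$. By (6) and the Lipschitz property of $\log a_{\min}$,
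$$
\int v|\ell|\,\kappa(\cdot-x^*)\le CA. \tag{16}
$$
Next take $b(x)=b_0(n^{1/4}x)$, where $b_0\ge0$ is the Fourier transform of a smooth symmetric probability density on the unit ball. Since $b\ge1/2$ on $B(0,cn^{-1/4})$, (14) and (6) give
$$
\int v|\ell|\,(b\kappa)(\cdot-x^*)\ge cAn^{-C}.
$$
Outside $B^*=B(x^*,n^{-1/8})$, the factor $b(\cdot-x^*)$ is smaller than every power of $1/n$. By (16), at least half of the last integral comes from $B^*$. As $v|\ell|\le e^{C\sqrt n}$ there,
$$
\operatorname{vol}\{x\in B^*:f_cf\le2\}\ge e^{-C\sqrt n}. \tag{17}
$$

A point of this set either belongs to $W$ or satisfies $|F|\le2\le2m^{-\epsilon}M$. Points of the first kind have volume at most $m^{-\nu/2}$ by (15). By Lemma 1, Lemma 2 applies at $x^*$ with $r=n^{-1/8}$ and $N=Cn^{3/8}$. So points of the second kind have volume at most $C\exp(-c\epsilon n^{5/8})$. This contradicts (17). $\Box$

### 5.4 Small values allow a smaller norm

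Fix a smooth function $0\le\chi_0\le1$ that equals $1$ on $B(0,1/2)$ and vanishes outside $B(0,1)$. Put $\chi(x)=\chi_0(x/(R\sqrt n))$.

**Proposition 3.** *For every $R>0$ there are $t,c\in(0,1)$ with the following property. If $f$ satisfies (8) and $|f|\le m^{o(1)}$ on $B(0,R\sqrt n)$, then for large $m$ some $g\in\mathcal H_\sigma$ satisfies*
$$
\|g\|^2\le m^{1-t+o(1)},\qquad\|(g-\chi f)w\|_\infty\le m^{-c}.
$$

**Proof.** Put $F=fw$. We use the transform of Bargmann (1961),
$$
\mathcal BF(z)=\sum_k\langle F,h_k\rangle\frac{z^k}{\sqrt{k!}},\qquad TF(z)=e^{-|z|^2/2}|\mathcal BF(z)|\le\|F\|_{L^2}.
$$
The Hermite generating function gives
$$
TF(z)\le C\int|F(x)|\exp\Big(-\tfrac12\sum_j(s_jx_j-\sqrt2\operatorname{Re}z_j)^2\Big)dx .
$$
Apply this bound to $\chi F$, which is at most $m^{o(1)}w$ in modulus, and to $(1-\chi)F$, using (11). For some $r_0>0$ we obtain
$$
T(\chi F)(z)\le m^{o(1)}e^{-c|\operatorname{Re}z|^2}\quad\text{for all }z, \tag{18}
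$$
$$
|TF(z)-T(\chi F)(z)|\le m^{-c}\quad\text{if }|\operatorname{Re}z|\le r_0\sqrt n. \tag{19}
$$
Let $I(z)=\sum_j\beta_j|z_j|^2$. We claim that, for a small fixed $t>0$,
$$
T(\chi F)(z)\le m^{-c}\qquad\text{whenever }I(z)\ge(1-t)n/2. \tag{20}
$$

*Step 1: rotating into the tails.* For $\zeta\in\mathbb C$ set $z(\zeta)=(e^{\beta_j\zeta}z_j)_j$. Then
$$
\operatorname{Re}z_j(-t+i\theta)=e^{-\beta_jt}(\operatorname{Re}z_j\cos\beta_j\theta-\operatorname{Im}z_j\sin\beta_j\theta).
$$
Choose $\theta_0>0$ small, and then $r_1\in(0,r_0)$ much smaller. If $n/4\le I(z)\le2n$ and $|\operatorname{Re}z|\le r_1\sqrt n$, then $|\operatorname{Im}z|$ is of order $\sqrt n$. Therefore
$$
r_1\sqrt n\le|\operatorname{Re}z(-t+i\theta)|\le r_0\sqrt n\qquad(0\le t\le1,\ \theta_0\le\theta\le2\theta_0).
$$
For such $z,t,\theta$, (18) and (19) give
$$
TF(z(-t+i\theta))\le m^{-c_1}, \tag{21}
$$
where $c_1>0$ does not depend on $t$.

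*Step 2: propagating the bound.* By (18) and (19), it is enough for (20) to bound $TF(z)$ when $|\operatorname{Re}z|\le r_1\sqrt n$. Put $\bar\beta=\max_j\beta_j$ and let $t\le\min(1/2,1/(2\bar\beta))$. The function
$$
U(\zeta)=e^{-n\zeta/2-|z|^2/2}\,\mathcal BF(z(\zeta))
$$
is analytic and bounded on the strip $-t\le\operatorname{Re}\zeta\le1$, and $|U(0)|=TF(z)$.

On the right edge, (7) and Cauchy–Schwarz give $|U|\le Cm^{-1/2}\|f\|\le C$. On the left edge, the inequality $e^{-s}-1\le-s+s^2/2$ gives
$$
|U(\zeta)|\le TF(z(\zeta))\exp\big\{t\,[\,n/2-(1-t\bar\beta)I(z)\,]\big\}. \tag{22}
$$
If $I(z)\ge2n$, this is at most $m^{-t/2+o(1)}$, and the three lines theorem gives $|U(0)|\le m^{-c}$.

If $(1-t)n/2\le I(z)\le2n$, the exponential factor in (22) is at most $m^{(1+\bar\beta)t^2}$. Seen from $0$, the segment $\{-t+i\theta:\theta_0\le\theta\le2\theta_0\}$ has harmonic measure at least $c_2t$ in the strip, with $c_2>0$ independent of $t$. Subharmonicity of $\log|U|$, together with (11) and (21), yields
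$$
\log|U(0)|\le\big((1+\bar\beta)t^2-c_1c_2t+o(1)\big)n .
$$
The gain is linear in $t$ and the loss is quadratic. A small fixed $t$ therefore proves (20).

*Step 3: truncation.* Let $b_k=\langle\chi F,h_k\rangle$. Cauchy's formula on the torus $|z_j|^2=k_j$, Stirling's formula and (20) give
$$
|b_k|\le C(1+|k|)^{d/4}m^{-c}\qquad\text{if }\beta\cdot k\ge(1-t)n/2.
$$
The operator $\sum_j(s_j^2x_j^2-s_j^{-2}\partial_j^2)$ has eigenvalue $2|k|+d$ on $h_k$. Applying its powers to $\chi F$, and using Lemma 1 and (11), gives $|b_k|\le m^{o(1)}(1+|k|)^{-J}$ for each fixed $J$. The geometric mean of the two bounds shows that
$$
\sum_{\beta\cdot k\ge(1-t)n/2}|b_k|\le m^{-c}.
$$
Take $g=w^{-1}\sum_{\beta\cdot k<(1-t)n/2}b_kh_k$. The uniform bound follows because the $h_k$ are uniformly bounded. The norm bound follows from (7) and (11). $\Box$

**Proof of Theorem 4.** For $f=f_D$, the Tsybakov condition gives $\rho_X(W)\le Cs^q+\Delta_m/s$ for all $s>0$. So $\Delta_m\le m^{-\nu}$ implies $\rho_X(W)\le m^{-\nu'}$ for some $\nu'>0$. Take $R$ from Proposition 2, applied with $\nu'$, and $t$ from Proposition 3.

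Let $\lambda=m^{-1+t/4}$. The loss of $f_\lambda$ is at most $C/\lambda$ and has mean at most $\phi(0)$. By Chebyshev's inequality, $\mathcal E_D(f_\lambda)\le\mathcal E(f_\lambda)+m^{-t/10}$ with probability tending to one. For each large $m$ under consideration, we can thus fix a sample for which this bound, (8)–(10) and $\Delta_m\le m^{-\nu}$ all hold.

Propositions 2 and 3 supply $g$. On $B_m$ the losses of $g$ and $\chi f$ differ by at most $m^{-c+o(1)}/\gamma$. Outside $B_m$ both losses are $O(m)$. Hence $\mathcal E(g)\le\mathcal E(\chi f)+m^{-c}$.

Next, $|\chi f|\le m^{o(1)}$ everywhere, and $\chi f=f$ outside a set of probability $m^{-c}$. So (10) and the definition of $f_D$ give, with decreasing values of $c$,
$$
\mathcal E(g)\le\mathcal E_D(f_D)+m^{-c}\le\mathcal E_D(f_\lambda)+\lambda\|f_\lambda\|^2+m^{-c}\le\mathcal E(f^\phi_\rho)+\mathcal D(\lambda)+m^{-c}.
$$
Since $m^{-1+t/2}\|g\|^2\le m^{-t/2+o(1)}$, this proves (1). $\Box$

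## 6 Proofs

**Proof of Theorem 1.** Markov's inequality gives $1\Rightarrow2$.

$4\Rightarrow3$. Take $w=\gamma^{1/4}$, and let $u_Nw$ be the Hermite series of $f_\rho^\phi w$ truncated to $\beta\cdot k\le N$. By (7), $\|u_N\|\le Ce^N$. The density of $\rho_X$ is at most $Cw^2$, so
$$
\mathcal E(u_N)-\mathcal E(f_\rho^\phi)\le C\|(u_N-f_\rho^\phi)w\|_{L^2}^p .
$$
The right side always tends to zero, so $\mathcal D(\lambda)\to0$ as $\lambda\to0$ in every case. Under statement 4, Lemma 3 bounds it by $Ce^{-cN}$. Now take $e^N=\lambda^{-1/4}$.

$2\Rightarrow3$. By Theorem 4, (1) holds for all large $m$. Put $d_m=\mathcal D(m^{-1+t/2})$. Since $\mathcal D$ is nondecreasing, $d_m\le d_{2m}+m^{-c}$ for large $m$. Iterating and using $d_m\to0$ gives $d_m\le Cm^{-c}$.

$3\Rightarrow1$. We have $\phi(\pi s)\le\min\{\phi(s),\phi(-1)\}$ and $\mathbf E\mathcal E_D(f_D)\le\mathcal E(f_\rho^\phi)+\mathcal D(1/m)$. By (10),
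$$
\mathbf E\,\mathcal E(\pi f_D)-\mathcal E(f_\rho^\phi)\le\mathcal D(1/m)+Cm^{-2/5}.
$$
Apply the comparison inequality $\Delta_m\le C(\mathcal E(\pi f_D)-\mathcal E(f_\rho^\phi))^{1/2}$ (Zhang, 2004; Bartlett et al., 2006).

$3\Rightarrow4$. Take $w=\gamma^2$. If $\mathcal E(f)-\mathcal E(f^\phi_\rho)\le1$, then
$$
\|(f-f_\rho^\phi)w\|_{L^1}\le C\big(\mathcal E(f)-\mathcal E(f_\rho^\phi)\big)^c. \tag{23}
$$
For $p=2$ this follows from strong convexity and Cauchy–Schwarz. For the hinge loss it follows from the Tsybakov condition and the relations
$$
\mathcal E(f)-\mathcal E(\pi f)\ge\int|f-\pi f|a_{\min}\gamma,\qquad
\mathcal E(\pi f)-\mathcal E(f_c)=\int|\pi f-f_c|\,|2\eta-1|\,d\rho_X .
$$
Apply (23) and (7) to $f_\lambda$. Since the $h_k$ are uniformly bounded,
$$
|\langle f^\phi_\rho w,h_k\rangle|\le C\lambda^{c}+C\lambda^{-1/2}e^{-\beta\cdot k}.
$$
Choose $\lambda=e^{-\beta\cdot k}$ and use Lemma 3. $\Box$

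**Proof of Corollary 1.** Here $a_\pm$ are finite positive sums of real exponentials, so Assumption 1 holds. The case $a_+=a_-$ is trivial. Otherwise put $\ell=a_+-a_-$.

By (6), each ball $B(x,1)$ contains a point where $|\ell|\ge cL(x)$. Lemma 2 at that point, with $r=2$ and bounded $N$, gives
$$
\operatorname{vol}\big(B(x,1)\cap\{|2\eta-1|\le s\}\big)\le Ce^{C|x|}s^c .
$$
Summing over a lattice of balls against the density of $\rho_X$ proves the Tsybakov condition. So Theorem 1 applies.

An entire function with values $\pm1$ almost everywhere on $\mathbb R^d$ is constant. This settles the hinge loss.

For the other two losses, $f_\rho^\phi=(a_+-a_-)/(a_++a_-)$. Suppose this is entire, and restrict it to a real line. By Ritt (1929), an entire quotient of exponential sums with constant coefficients is again such a sum. Its exponents are real, as one sees by grouping terms according to the imaginary parts of their exponents and multiplying by the denominator. A bounded sum of real exponentials is constant. Thus $\eta$ is constant on every line. Conversely, a constant regression function satisfies statement 4. $\Box$

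**Proof of Theorem 2.** After a rigid motion, $a_+/a_-=e^{\omega x_1}$ with $\omega>0$, where $x_1$ now denotes the first coordinate. Each of $a_\pm$ is the exponential of an affine function.

Suppose the conclusion fails. Then (1) holds along a subsequence. Put $\lambda=m^{-1+t/2}$ and $f=f_\lambda$. Since $\mathcal D(\lambda/2)\le\mathcal D(\lambda)-\lambda\|f\|^2/2$, we get $\lambda\|f\|^2\le2m^{-c}$. The first-order condition for $f$ gives $\psi(x)\in\partial\Phi_x(f(x))$ with
$$
\Big|\int\psi u\gamma\Big|\le2\lambda\|f\|\|u\|\le m^{-c}\sqrt\lambda\,\|u\|\qquad(u\in\mathcal H_\sigma). \tag{24}
$$

We claim that, for a small $r>0$ and each $h\in\{1,f,\partial_1f\}$,
$$
\Big|\int\psi h\,e^{\zeta\cdot x}\gamma\Big|\le m^{-c}\qquad\text{if }|\zeta|\le r\sqrt n\text{ and }\operatorname{Re}\zeta=O(1). \tag{25}
$$
For $h=f$ or $\partial_1f$, replace $f$ by $f^{[N]}$ with $N=\lceil Cn\rceil$. By (3), Cauchy's estimate and the choice of $B_m$, the integral changes by $O(1/m)$. By (5), the resulting test function has norm at most $m^{Cr+o(1)}\lambda^{-1/2}$, so (24) proves the claim.

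For $h=1$, Lemma 3 and (7) provide $u$ with $\|u\|\le\lambda^{-1/2}$ and $\|(1-u)\gamma^{1/4}\|_{L^2}\le m^{-c}$. Also $\|\psi e^{C|x|}\gamma^{3/4}\|_{L^2}=O(1)$, because $\mathcal E(f)\le\phi(0)$. We may therefore replace $1$ by $u$ and argue as before.

*The quadratic and truncated quadratic losses.* Put $v=(a_++a_-)f-(a_+-a_-)$. This is a positive multiple of $f-f_\rho^\phi$. Thus $\psi v\ge0$ everywhere and $\psi v\ge cv^2$ on the unit ball. By (25), $\|v\|_{L^2(B(0,1))}\le m^{-c}$.

By (3), $|v|\le m^C$ on the complex ball of radius $\sqrt n$. On any fixed complex ball, $v$ is therefore within $1/m$ of a Taylor polynomial of degree $N=O(n/\log n)$. The supremum of such a polynomial on that ball is at most $C^N=m^{o(1)}$ times its $L^2(B(0,1))$ norm. Hence $v\to0$ at every point of $\mathbb C^d$. But at $z=(i\pi/\omega,0,\dots,0)$ we have $a_+(z)+a_-(z)=0$, so $v(z)=-2a_+(z)\ne0$, a contradiction.

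*The hinge loss.* Fix a small $\epsilon>0$. Since $\mathcal E(f)\le1$, we have $\int|f|\gamma e^{-\epsilon|x|^2/2}\le C$. As in the proof of (11), Lemma 1 gives
$$
(|f|+|\nabla f|)\,\gamma e^{-\epsilon|x|^2/2}\le n^C(1+|x|). \tag{26}
$$
So the Fourier transform of $\psi h\gamma e^{-\epsilon|x|^2}$ is bounded by $n^C$. It is a Gaussian average of the Fourier transform of $\psi h\gamma$, which is bounded by $m$ and satisfies (25). For small $\epsilon$ it is therefore at most $m^{-c}$ on $B(0,r\sqrt n/2)$. Parseval's identity now gives, for each fixed $\chi\in C_c^\infty$,
$$
\int\psi h\chi=O(n^{-\infty}),\qquad h\in\{1,f,\partial_1f\}, \tag{27}
$$
where $O(n^{-\infty})$ means $O(n^{-J})$ for every $J$.

Consider the conditional excess loss
$$
E(x_1,s)=\eta(1-s)_++(1-\eta)(1+s)_+-2\min(\eta,1-\eta),
$$
and put $v(x)=E(x_1,f(x))\ge0$. By convexity, $v\le\psi(f-f_c)/(a_++a_-)$. So (27) shows that $v$ has integral $O(n^{-\infty})$ over every compact set disjoint from $\{x_1=0\}$.

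Using $\eta'=\omega\eta(1-\eta)$, direct differentiation gives $x_1\partial_{x_1}E\ge-\omega|x_1|E$. Take a product cutoff $\chi=\chi_1(x_1)\chi_2(x_2,\dots,x_d)\ge0$, with both factors equal to $1$ near zero and $\chi_1$ supported in $|x_1|\le1/(2\omega)$. The set $\{f=\pm1\}$ is null, so the chain rule holds almost everywhere and
$$
0=\int\partial_1(x_1\chi v)\ge\frac12\int\chi v+\int x_1(\partial_1\chi)v+\int\frac{x_1\chi}{a_++a_-}\,\psi\,\partial_1f .
$$
The last two integrals are $O(n^{-\infty})$, and hence so is $\int\chi v$.

On the other hand, $v\ge c|x_1||f-f_c|$ near the origin, and $|\nabla f|\le n^C$ there by (26). The value $f(0)$ is at distance at least $1$ from one of $\pm1$. So $|f-f_c|\ge1/2$ on a half ball of radius $n^{-C}$, and $\int\chi v\ge n^{-C}$. This is a contradiction. $\Box$

**Proof of Theorem 3.** Write $\sigma=\sigma_m$.

*Step 1: reduction to polynomials.* When $\Lambda_m\ge2$, put $K=\lceil0.6\,n/\log\Lambda_m\rceil$. It tends to infinity because $\sigma_m$ is bounded. Given $C_0\ge1$, there is $\Lambda_0$ such that all large $m$ with $\Lambda_m\ge\Lambda_0$ satisfy
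$$
m^{0.59}\le(K\sigma^2)^K\le m^{0.61},\qquad(100dC_0)^{2K}\le m^{0.001},\qquad K\sigma^2\ge4d. \tag{28}
$$
This has two consequences.

(A) If $d=1$ and $\|f\|=O(\sqrt m)$, then $f$ is within $m^{-0.05}$ of its Taylor polynomial of degree $2K-1$ on the unit disc. Indeed, (3) and Cauchy's estimate at radius $\sqrt{K\sigma^2}$ bound the remainder by $2\|f\|e^{2K}(K\sigma^2)^{-K}$.

(B) Let $P$ be a polynomial of degree at most $1.3K$ whose coefficients have absolute sum at most $C_0^K$. Then some $g$ with $\|g\|^2\le m^{0.95}$ is within $m^{-0.02}$ of $P$ on the cube. To see this, take
$$
g=PG_\sigma\sum_{j\le K/10}\frac{(|x|^2/\sigma^2)^j}{j!}.
$$
The error is at most $C_0^K(10ed/(K\sigma^2))^{K/10}$, and (2) gives $\|g\|^2\le(eC_0)^{2K}(K\sigma^2)^{1.5K}$.

*Step 2: upper bounds.* For $\rho\in\mathcal P_\varepsilon$, the conditional excess loss at a value $s$ is comparable to $|s-f_\rho^\phi(x)|^p$. Thus $\xi=\phi(y\pi f)-\phi(yf_\rho^\phi)$ is bounded and satisfies $\mathbf E\xi^2\le C\mathbf E\xi$. The excess misclassification error of $f$ is also at most $C\mathbf E\xi$. Bernstein's inequality and (4) give
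$$
\mathbf E\Delta_m\le C\,\mathbf E[\mathcal E_D(\pi f_D)-\mathcal E_D(f^\phi_\rho)]+m^{-1+o(1)}\le C\mathcal D(1/m)+m^{-1+o(1)}.
$$

Let $u=\pm\tau$ on small disjoint neighborhoods of $X_\pm$, and $u=0$ elsewhere. Convolving $u$ with $G_\sigma/\int G_\sigma$ gives a function of norm $O(\sigma^{-d})$ that is within $Ce^{-c/\sigma^2}=Cm^{-c/\Lambda_m}$ of $f_\rho^\phi$ on $X_\pm$. This proves sufficiency in (a).

For (b), convolve $u$ with the polynomial $(1-|x|^2/(4d))^{\lfloor K/2\rfloor}$, normalized to have integral one on $B(0,2\sqrt d)$. The result is within $Ce^{-cK}$ of $f_\rho^\phi$ on $X_\pm$, and (B) applies with $C_0=C_0(d)$. So $\mathcal D(1/m)\le Ce^{-cK}$, which proves the upper bound.

*Step 3: the distribution.* Suppose that $\Lambda_m\ge\Lambda_0$ infinitely often. We may assume $d=1$, by placing the distribution on an edge of the cube. Let $s>0$ be a small absolute constant and take $C_0=1/s$. Define the Chebyshev nodes
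$$
A_K=\Big\{\tfrac34+\tfrac14\cos\tfrac{(2j-1)\pi}{2K}:1\le j\le K\Big\},
$$
and let $E_K=\{s(1+j/J):0\le j\le J\}$ with $J=\lceil K/100\rceil$.

Choose rapidly increasing sample sizes $m_i$ with $\Lambda_{m_i}\ge\Lambda_0$. At stage $i$, with $K=K(m_i)$, add mass $K^{-2}$ at each point of $A_K\cup E_K$ and mass $s^K$ at each point of $A_{2K}$. Put the remaining mass, at least $1/2$, at the origin. Take $X_-=\{0\}$ and $X_+=[s,1]$. Since $K\to\infty$, we can arrange two conditions:

- The earlier stages have at most $K/10$ atoms, each of mass at least $m_i^{-0.001}$.
- The later stages have total mass at most $m_i^{-3}$.

Fix a large $m=m_i$, and let $\mathcal E'$ be the risk with the later stages removed. By (28), each retained atom has mass at least $m^{-0.001}$. By Hoeffding's inequality, with probability at least $1-1/m$ no later stage is sampled and each retained pair $(x,y)$ has frequency within a factor $1\pm m^{-1/3}$ of its mass. On this event $|\mathcal E_D(f)-\mathcal E'(f)|\le m^{-1/3}\mathcal E'(f)$ for every $f$.

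Let $Z$ consist of $A_K$ and the earlier atoms in $[1/2,1]$, and put
$$
P(x)=\tau-2\tau\Big(1-\frac{x}{2s}\Big)^{\lfloor K/10\rfloor}\prod_{z\in Z}\Big(1-\frac xz\Big).
$$
Then $P(0)=-\tau$, $P=\tau$ on $Z$, and $|P-\tau|\le4\cdot2^{-K/10}$ on $[s,2s]$. Its degree is at most $1.2K$, and for small $s$ its coefficients have absolute sum at most $s^{-K/4}$. The light masses on $A_{2K}$ thus contribute at most $CKs^{K/2}$ to its excess risk.

Comparing $f_D$ with the function supplied by (B) gives $\mathcal E'(f_D)-\mathcal E'(f_\rho^\phi)\le C2^{-K/10}$. Consequently
$$
|f_D-f_\rho^\phi|\le2^{-K/25}\qquad\text{on }\{0\}\cup A_K\cup E_K. \tag{29}
$$

*Step 4: a wrong sign.* Suppose $f_D\ge0$ on $A_{2K}$, and let $Q$ be the polynomial from (A). Gauss–Chebyshev quadrature with $K$ nodes is exact up to degree $2K-1$. So $Q$ has the same average on $A_{2K}$ as on $A_K$, and by (29) this average is at most $2$. Since $Q\ge-1$ on $A_{2K}$, we get $|Q|\le6K$ there. Interpolation at these $2K$ nodes gives $|Q|\le C_1^K$ on the unit disc, with $C_1$ absolute.

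Let $T$ be the Taylor polynomial of $Q$ of degree $J$. If $s$ is small enough in terms of $C_1$, then $|Q-T|\le2C_1^K(2s)^{J+1}\le2^{-K}$ on $[0,2s]$. Hence $|T-\tau|\le3\cdot2^{-K/25}$ on $E_K$. Lagrange extrapolation from $E_K$ to the origin gives
$$
|T(0)-\tau|\le3\cdot2^{-K/25}\sum_{j=0}^J\frac{(2J)^J}{j!\,(J-j)!}\le3\cdot2^{-K/25}(4e)^J\longrightarrow0,
$$
because $4e<2^4$. But $T(0)=f_D(0)\to-\tau$ by (29), a contradiction.

Some point of $A_{2K}$ is therefore misclassified, and $\Delta_m\ge(1-2\varepsilon)s^K$. This is the lower bound in (b).

Finally, suppose only that $\Lambda_m\ge c>0$ infinitely often. Apply the construction to the widths $\sigma_m/r$, where $0<r\le1$ and $c/r^2\ge\Lambda_0$, and then shrink the distribution by the factor $r$. By scaling and (28), the machine of width $\sigma_m$ has $\Delta_m\ge(1-2\varepsilon)m^{-0.001}$ with probability at least $1-1/m$, for infinitely many $m$. This proves necessity in (a). $\Box$
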